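# Incompatible Workloads: Worst-Case Lower Bounds for Workload-Adaptive Graph Indexes

Claude

*Autonomous unpublished manuscript*

## Abstract

A workload-adaptive vector index rewires its graph when the queries change. We ask whether more edges or a wider search would let one graph serve old and new workloads together. In the worst case they do not.

For fixed $r\ge2$ and $\epsilon>0$, we construct $n$ Euclidean points and $r$ workloads. Each workload has a graph of out-degree two that finds every nearest neighbor in $O(\log n)$ distance evaluations. Yet on any single graph over the corpus, of any degree, the $r$ recalls sum to at most $1+o(1)$ within $n^{1-\epsilon}$ evaluations. If nodes may duplicate corpus points, serving all $r$ workloads takes more than $n^{r-\epsilon}$ nodes, and $n^r$ suffice.

These bounds are unconditional. They concern recall@1 from a fixed entry, under best-first beam search of any width or score-ranked improving walks. The corpus has either dimension $O(\log n)$ with exponentially large coordinates, or dimension $O(n)$ with constant spread. We derive limits on layered indexes, on recovery from drift, and on transferring training recall to serving.

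## 1 Introduction

Graph indexes such as HNSW [2] answer a nearest-neighbor query by following edges toward it. REWEAVE, due to Li, Koudas and Mittal [1], learns these edges online under a degree cap. Its regret is measured against a reference graph for the current workload. Under drift the reference changes, and the bound pays for every change.

Workloads recur, and the drift experiment of [1] ends by returning to its first workload. One would like a stronger guarantee, in which the index keeps what it has learned and a returning workload costs nothing. The degree cap appears to be the only obstacle. If two workloads each have a good graph of degree $M$, one expects degree about $2M$ to serve both, perhaps with a wider beam. For general data structures the corresponding statement is trivial, because one can keep two structures and query both.

For a single graph it can fail by nearly the largest possible margin. We give two workloads of logarithmic search cost whose mixture has almost linear search cost on every graph over the corpus.

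The cause is a limit on what beam search remembers. Suppose a fixed set of nodes is always closer to the query than the rest. The search leaves that set only after exhausting the part it can reach, and the outcome of an exhaustive visit does not depend on the order inside the set. That order matters only in the last, unfinished visit, which starts from a single node. So however wide the beam is, only the name of one node passes from the far nodes to the near ones. In our construction each workload needs almost all the bits of that name.

Our contributions are:

- A handoff lemma that turns beam search on an arbitrary graph into a one-way communication protocol, whenever the nodes lie in fixed distance bands (Lemma 3).
- Workloads whose space requirements multiply when they share a graph, with matching exponents in the upper and lower bounds (Theorem 1). With layered graphs of ordinary size, the number of layers must grow linearly in the number of workloads (Theorem 2).
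- Two limits on extending the guarantees of [1]. Switching among known workloads has a cost that extra degree cannot remove (Corollary 2). Also, REWEAVE's training beam can have recall $1$ where standard serving on any single graph has recall at most $1/r+o(1)$ (Corollary 3).

The instances are adversarial. They do not contradict the theorems or experiments of [1].

## 2 Background and Problem Formulation

### 2.1 Graphs and search rules

Let $X$ be a corpus of $n$ points. A *graph over $X$* is a directed graph with $\nu$ nodes, each storing a point of $X$, and a fixed entry node $s$. Several nodes may store the same point. An *ordinary* graph has one node per point. We impose no degree cap.

A query ranks the nodes by distance, with ties broken by node ID. The word "closer" refers to this ranking. Initially only $s$ is *examined*. *Expanding* a node examines all its out-neighbors. We consider two search rules.

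- **Best-first search** repeatedly expands the closest examined node that has not been expanded. Standard HNSW search within a layer, for any value of $ef$, is a prefix of this process [3].
- **A score-ranked walk** expands its current node and follows the highest-scoring edge to a closer node, stopping if there is none. Scores do not depend on the current query, and score ties go to the closer destination. This covers greedy search and, after fixing their random choices, the single-path UCB and $\epsilon$-greedy rules of [1].

### 2.2 Budget and recall

A search with budget $S\ge1$ runs as long as it has examined at most $S$ nodes. Its result is the last examined set of size at most $S$. We count whole expansions. If degrees are at most $S$, doubling the budget also covers a search that stops inside an out-list.

A *workload* is a distribution over queries. Its *recall* is the probability that the result contains a node storing the nearest neighbor. Stopping earlier cannot increase recall. Our lower bounds extend to randomized graphs and scores by conditioning on their randomness.

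## 3 The Construction

Fix integers $2\le t\le m$, and put
$$N=2^m,\qquad \lambda=tm,\qquad \ell=5\lambda,\qquad n=(3\ell+1)N .$$
Let $\mathbb F$ be the field with $N$ elements. In real-valued formulas we identify its elements with $0,\dots,N-1$.

### 3.1 Step 1: Rankings

The corpus has one *target* for each $a\in\mathbb F$. It also has one *router* $(j,c,w)$ for each level $j\in[\ell]$, kind $c\in\{0,1,*\}$ and state $w\in\mathbb F$.

A string $b\in\{0,1\}^\ell$ assigns the merits
$$f_b(a)=-\frac aN,\qquad f_b(j,c,w)=3j+\frac wN+\begin{cases}0&c=*,\\ 1&c=b_j,\\ -1&c=1-b_j.\end{cases}$$
The *blank ranking* of $b$ declares points of higher merit closer. Level $j$ has merits in $[3j-1,3j+2)$. The levels therefore form fixed bands, and the order inside level $j$ depends only on $b_j$.

The *ranking $(b,\tau)$* is obtained from the blank ranking by moving target $\tau$ to first place.

### 3.2 Step 2: Vectors

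**Lemma 1 (Realization).** There are Euclidean corpus points and queries $q_{b,\tau}$ such that each $q_{b,\tau}$ induces the ranking $(b,\tau)$. They can be chosen in either of two ways:

1. In dimension $\ell+5$, with coordinates of magnitude $2^{O(n)}$.
2. In dimension $n+\ell+2$, with all corpus distances within a factor two of each other. Here the nearest neighbor can be made closer than every other point by any prescribed factor.

With the second choice, our lower bounds also apply to approximate search with any prescribed approximation factor.

### 3.3 Step 3: Workloads

Split $b=(x,y,z)$ into blocks of $\lambda$, $3\lambda$ and $\lambda$ bits. Using a basis of $\mathbb F$ over $\mathbb F_2$, read $x$ and $z$ as the coefficients of polynomials $P_x$ and $P_z$ of degree below $t$. For uniform $x$, the values $P_x(i)$, $i\in\mathbb F$, are uniform and $t$-wise independent. The same holds for $z$.

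The middle block selects a permutation. Given two permutations of $\mathbb F$ for each bit of $y$, let $\pi_y$ apply the selected ones in order.

**Lemma 2 (Scrambling).** These permutations can be chosen so that, for all distinct $a_1,\dots,a_t\in\mathbb F$ and all $A\subseteq\mathbb F$,
$$\Pr_y[\pi_y(a_1),\dots,\pi_y(a_t)\in A]\le 2(|A|/N)^t .$$

Fix such a choice. For $i\in\mathbb F$, workload $\mathcal D_i$ draws $b$ uniformly and issues the query $q_{b,F_i(b)}$, where
$$F_i(x,y,z)=\pi_y(P_x(i))+P_z(i).$$
We write $\mathrm{Rec}_i$ for recall on $\mathcal D_i$.

The value $F_i(b)$ can be computed in one pass over $b$ with a state in $\mathbb F$, starting from $0$. Each set bit of $x$ or $z$ adds a constant that depends on $i$ and the bit's position. Each bit of $y$ applies a permutation. Let $\sigma^i_{j,c}$ denote the update made when bit $j$ equals $c$.

## 4 Theoretical Analysis

We first state the limit on the memory of a search and then apply it to the construction. The appendices contain all proofs.

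### 4.1 What a Search Remembers

A node set $U$ is an *upper set* if all its nodes are closer than all other nodes. The *search from $u$ confined to $U$* first expands $u$. It then follows the search rule, considering only nodes of $U$ for expansion. Nodes outside $U$ are still examined and charged to the budget.

Let $\mathcal E(u,U)$ be the result of this search with budget $S$. For an upper set $U$, it depends only on $u$ and the ranking inside $U$.

**Lemma 3 (Handoff).** Fix a graph, either search rule, a budget $S$, and node sets $U_+\subseteq U$. Consider the rankings in which both are upper sets. For every node $u$ there are a node $u'$ and a set $Z$ of at most $S$ nodes such that
$$\mathcal E(u,U)\subseteq Z\cup\mathcal E(u',U_+).$$
Both $u'$ and $Z$ are determined by $u$ and the ranking inside $U\setminus U_+$.

Thus each band acts as a player who sees its own order, makes $S$ guesses, and sends one node to the next player.

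### 4.2 The Main Bound and Its Implications

**Theorem 1 (Incompatible workloads).** Let $I\subseteq\mathbb F$ have size $r\ge1$. The following hold for either realization and either search rule.

**(a)** Some graph with at most $n^r$ nodes and out-degree at most $\max\{2,r\}$ has $\mathrm{Rec}_i=1$ for all $i\in I$, with budget $3\ell+r$. For $r=1$ this graph is ordinary.

**(b)** For every graph with $\nu$ nodes, every budget $S$, and every integer $1\le h<t$,
$$\sum_{i\in I}\mathrm{Rec}_i\le h+r\eta,\qquad\text{where}\quad \eta=\frac{4\nu^{1/t}S}{N}+2\sqrt{\frac{t\,\nu^{1/(h+1)}}{N}} .$$

Each block has its own role in (b). The first produces $r$ values $P_x(i)$, of which one node can name only about $\log_N\nu$. A graph could instead forward part of each value and guess the rest, and the second block prevents this by scrambling partial information. The third block makes all earlier guesses no better than random.

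**Corollary 1.** Fix $r\ge2$ and $\epsilon\in(0,1)$. Take $t=\lceil 2r/\epsilon\rceil$ and let $m\to\infty$, so that $\ell=O(\log n)$. For any $r$ of the workloads and any budget $S\le n^{1-\epsilon}$:

1. If $\nu\le n^{2-\epsilon}$, the recalls sum to at most $1+o(1)$.
2. If $\nu\le n^{r-\epsilon}$, the recalls sum to at most $r-1+o(1)$.

If instead $t=m$, then $\ell=O(\log^2n)$. In that case, for fixed $\delta>0$, an ordinary graph needs budget $\Omega(\delta n/\log^2 n)$ to reach recall $1/2+\delta$ on an equal mixture of two workloads.

By item 1, a graph that has learned one workload almost perfectly has recall near zero on the others. This holds however the graph was built. Item 2 shows that the exponent $r$ in Theorem 1(a) is optimal. The last bound is within a factor $O(\log^2n)$ of a full scan.

### 4.3 Several Layers

A *layered index* searches $L$ graphs in turn, each by either rule and with budget $S$. The entry and stopping time of each search may depend arbitrarily on the nodes examined so far and their ranking. Recall counts nodes examined in any layer. This model includes HNSW with every layer adapted to the workloads.

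**Theorem 2 (Layered indexes).** If each layer has at most $\nu$ nodes, then for any set $I$ of $r$ workloads,
$$\sum_{i\in I}\mathrm{Rec}_i\le 2L\left(t+\frac{r\,\nu^{1/t}S}{N}\right).$$

For example, take $t=\lceil 4/\epsilon\rceil$, ordinary layers, $S\le n^{1-\epsilon}$ and $r\le n^{\epsilon/2}$. The sum is then $O(L/\epsilon)$, so constant recall on the uniform mixture requires $L=\Omega(\epsilon r)$. Conversely, $r$ layers suffice when each search restarts at its own entry.

## 5 Consequences for Online Rewiring

In this section $r$, $\epsilon$ and $t=\lceil 2r/\epsilon\rceil$ are fixed, $n$ is sufficiently large, and $I$ is a set of $r$ workloads.

### 5.1 Recovery from Drift

Consider a learner that knows all $r$ workloads in advance. It serves each query by best-first search on an ordinary graph, with budget $n^{1-\epsilon}$. Every $B$ queries it may replace the graph and its entry arbitrarily.

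From each query the learner observes only the examined nodes and their ranking, which includes the self-label. Independently with probability $p$, it then also receives the exact nearest neighbor. This is the two-rate feedback of [1, §9].

**Corollary 2 (Switching cost).** For every $\Upsilon\ge0$ there is a random stream over $I$, with at most $\Upsilon$ workload changes, on which every such learner misses
$$\Omega\bigl((\Upsilon+1)(B+\min\{r,1/p\})\bigr)$$
nearest neighbors in expectation. The implied constant is absolute, and $1/0=\infty$.

The bound on graph mismatch in [1, Appendix C] contains a term $(\Upsilon+1)B$. For serving recall, the corresponding cost is unavoidable even with no degree cap and only two recurring workloads. In contrast, searching $r$ separate graphs of degree two misses nothing and costs $O(\log n)$ per query.

### 5.2 Training Recall and Serving Recall

The training beam of [1, §4.3] differs from best-first search. It advances a whole frontier along improving edges at each step, subject to a width, a per-node branch factor, and a cap on accepted edges. The trained graph is later served by standard search.

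**Corollary 3 (Training versus serving).** There are a corpus of at most $rn$ points, with repetitions, and a stationary workload with the following two properties.

1. On some ordinary graph of out-degree at most $2r$, the training beam has recall $1$ for all edge scores and examines $O(\log n)$ nodes. This needs width and branch factor at least $r$, and an acceptance cap of at least $2r\ell$.
2. On every ordinary graph, best-first search with budget $n^{1-\epsilon}$ has recall at most $1/r+o(1)$.

The default degree cap, width and branch factor of [1] allow $r=32$. That paper analyzes training searches and evaluates serving empirically. Corollary 3 shows that a theorem transferring the training beam's recall to serving would need further assumptions.

## 6 Related Work

Indyk and Xu [4] give hard instances for particular graph constructions. Diwan et al. [5] bound the degree needed for navigability, and Khanna, Padaki and Waingarten [6] relate the sparsest navigable graph to set cover. Navigability is a covering condition, so it survives taking unions of graphs. Recall under a search budget does not, and Theorem 1 shows that no other choice of edges repairs the loss.

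The closest lower bound is due to Daliri et al. [7]. They show that graph-based search needs linear time on worst-case Euclidean inputs, for any finite approximation factor. In their instance the search proceeds in index order until it meets the answer, and our targets are hidden in the same way. The new feature here is that each workload has a logarithmic-cost graph, so the hardness comes entirely from sharing one. We know of no earlier separation of this kind, or of the $n^r$ size bound. Khanna, Padaki and Waingarten [8] study learning partition trees for a query distribution and name graph-based methods as an open direction.

Several of our tools have precedents. Viewing beam search as a fixed search order with a stopping rule follows Al-Jazzazi et al. [3]. Heusner, Keller and Helmert [9] decompose greedy best-first search into episodes separated by progress states. Lemma 3 is related in spirit, but it compares different rankings under a budget.

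The first block of our construction is a form of the index problem in one-way communication [10]. The multiplication of sizes parallels the state complexity of product automata [11]. Lemma 2 uses the second-moment argument of Erdős and Rényi [12] for random products.

## 7 Conclusion

Workloads that are individually easy can be incompatible within one graph. On our instances, forgetting is forced by the search rule, and neither degree nor beam width prevents it at cost $n^{1-\epsilon}$. Separate graphs with restarts avoid it, as does a search that advances several routes together.

We leave open whether the separation holds for best-first search with logarithmic dimension and polynomial spread at once. Our bounds also do not cover graphs with auxiliary points outside the corpus, or searches that use numerical distances beyond their order.

## A Vectors and Permutations

### A.1 Proof of Lemma 1

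In $\mathbb R\times\mathbb R^\ell$, define $\psi(b)=(1,2b_1-1,\dots,2b_\ell-1)$ and
$$\phi(a)=\left(-\tfrac aN,\,0\right),\qquad \phi(j,*,w)=\left(3j+\tfrac wN,\,0\right),\qquad \phi(j,c,w)=\left(3j+\tfrac wN,\,(2c-1)e_j\right)$$
for $c\in\{0,1\}$. Then $\langle\phi(v),\psi(b)\rangle=f_b(v)$ for every corpus point $v$.

Any inner-product ranking becomes a Euclidean ranking after adding one coordinate. Choose that coordinate to make all corpus norms equal, and set it to zero in the queries.

*Low dimension.* Put $\Lambda=3\ell+3$ and append three coordinates. They are zero for routers, $\Lambda 8^a(1-2a^2,\,4a,\,-2)$ for target $a$, and $(1,\tau,\tau^2)$ for the query. Router inner products are unchanged and lie in $[2,3\ell+2)$. Target $a$ has inner product
$$-a/N-\Lambda\, g(a),\qquad g(a)=8^a\bigl(2(a-\tau)^2-1\bigr).$$
For $a=\tau$ this exceeds $\Lambda-1=3\ell+2$, so $\tau$ is first.

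On the indices $a\ne\tau$, the function $g$ is positive and increasing. Indeed, between consecutive indices below $\tau$ its second factor shrinks by a factor of at most $7$. That factor is the same at $\tau-1$ and $\tau+1$, and it grows afterward. The other targets therefore lie below all routers, in their blank order. Equalizing norms gives dimension $\ell+5$.

*Constant spread.* Let $\bar\phi,\bar\psi$ be $\phi,\psi$ after equalizing norms. Represent $v$ by $(e_v,\gamma\bar\phi(v))$ and the query by $(e_\tau,\gamma\bar\psi(b))$, where $e_v$ is a standard basis vector of $\mathbb R^n$. Their squared distance is
$$2\cdot\mathbf 1[v\ne\tau]+\gamma^2\bigl(C-2f_b(v)\bigr),$$
with $C$ independent of $v$. For small $\gamma>0$ this gives the ranking $(b,\tau)$. As $\gamma\to0$, the distance from the query to $\tau$ tends to zero. All other query distances and all corpus distances tend to $\sqrt2$. ∎

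**Remark.** A walk that starts at a router never moves to a wrong target, so the order among wrong targets is irrelevant to it. For such walks the factor $8^a$ can be dropped. Theorem 1 then holds in dimension $\ell+5$ with polynomial spread.

### A.2 Proof of Lemma 2

Choose all the permutations independently and uniformly. Suppose $y\ne y'$, and condition on everything except the two permutations at one position where they differ. This shows that $\pi_y$ and $\pi_{y'}$ are independent and uniform.

Let $Q=N(N-1)\cdots(N-t+1)<N^t$ be the number of $t$-tuples with distinct entries. For two such tuples, consider the fraction of the $N^{3t}$ strings $y$ for which $\pi_y$ maps the first to the second. It has mean $1/Q$ and variance at most $1/(QN^{3t})$. By Chebyshev's inequality, it exceeds $2/Q$ with probability at most $Q/N^{3t}$.

There are $Q^2$ pairs of tuples and $Q^3<N^{3t}$, so some choice keeps every fraction at most $2/Q$. Finally, at most $Q(|A|/N)^t$ tuples with distinct entries lie in $A^t$. ∎

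## B Proof of the Handoff Lemma

Write $U_-=U\setminus U_+$. Run the search from $u$ confined to $U$ without a budget, and call it the *original* search.

### B.1 Best-first search

Call an expansion *major* if it is the first one or expands a node of $U_-$. Let $u_0=u,u_1,\dots$ be the nodes of the major expansions. Let $E_k$ and $D_k$ be the examined and expanded sets just before $u_k$ is expanded, so $E_0=\{u\}$ and $D_0=\emptyset$.

After its first step, the search expands a node of $U_-$ only when no node of $U_+$ is waiting. Hence
$$E_k\cap U_+\subseteq D_k\cup\{u_k\},\quad\text{and every out-neighbor of }D_k\text{ in }U_+\text{ lies in }D_k. \tag{1}$$
The next major state is therefore determined as follows:

- $D_{k+1}$ is the smallest set that contains $D_k\cup\{u_k\}$ and is closed under taking out-neighbors in $U_+$.
- $E_{k+1}$ consists of $u$ and the out-neighbors of $D_{k+1}$.
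- $u_{k+1}$ is the closest node of $(E_{k+1}\setminus D_{k+1})\cap U_-$, if there is one.

By induction, the whole sequence depends only on $u$ and the ranking inside $U_-$. Take the last major expansion $k$ with $|E_k|\le S$, and set $Z=E_k$ and $u'=u_k$.

If expanding $u'$ exceeds the budget, the result is $Z$ and we are done. Otherwise the budgeted search ends by expanding $u'$ and then some nodes $v_1,\dots,v_j\in U_+\setminus D_k$, where $j\ge0$.

Compare this with the *fresh* search from $u'$ confined to $U_+$. We claim that, after deleting nodes of $D_k$, its expansion sequence begins $u',v_1,\dots,v_j$. By (1), the two searches have the same waiting nodes in $U_+\setminus D_k$ just after expanding $u'$. Also by (1), expanding a node of $D_k$ does not change this set. Whenever the fresh search expands a node outside $D_k$, it takes the closest member of this set, as the original does. The two sets thus remain equal, which proves the claim.

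Stop the fresh search once it has expanded $u',v_1,\dots,v_j$. Its other expansions lie in $D_k$ and examine only nodes of $E_k$. Its examined set is therefore contained in $\mathcal E(u,U)$, so it is within budget. That set also contains $\mathcal E(u,U)\setminus Z$. Hence $\mathcal E(u,U)\setminus Z\subseteq\mathcal E(u',U_+)$.

### B.2 Score-ranked walks

If $u\in U_+$, the walk stays in $U_+$. Take $u'=u$ and $Z=\emptyset$.

Otherwise, consider a step from a node outside $U_+$. Every out-neighbor in $U_+$ is closer than that node, and wins any score tie against a neighbor in $U_-$. So the ranking inside $U_-$ determines whether the step enters $U_+$. If it does not, the same ranking determines the step itself.

Let $u'$ be the last node of the walk outside $U_+$. Let $Z$ be the last examined set of size at most $S$, up to and including the expansion of $u'$. Both depend only on $u$ and the ranking inside $U_-$.

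From $u'$ onward, the original walk coincides with the walk from $u'$ confined to $U_+$. At each step the latter has examined a subset of what the original has examined. It therefore reaches every node of $\mathcal E(u,U)\setminus Z$ within budget. ∎

## C Recall Bounds

### C.1 A common moment argument

**Lemma C.1.** Let $\mu$ assign weights in $[0,\theta]$ to a finite set $J$. Let $A_1,\dots,A_\nu$ be random subsets of $J$. Suppose each $A_v$ contains any given $k$ distinct elements with probability at most $\beta^k$. Then
$$\mathbb E\max_v\mu(A_v)\le(k-1)\theta+\mu(J)\,\beta\,\nu^{1/k}.$$

*Proof.* Let $T_v$ be the sum of $\mu(j_1)\cdots\mu(j_k)$ over ordered tuples of distinct elements of $A_v$. Removing at most $k-1$ elements removes weight at most $(k-1)\theta$. Summing over one entry at a time therefore gives $T_v\ge(\mu(A_v)-(k-1)\theta)_+^k$. Also $\mathbb ET_v\le(\mu(J)\beta)^k$. Hence
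$$\mathbb E\Bigl(\max_v\mu(A_v)-(k-1)\theta\Bigr)_+^k\le\sum_v\mathbb ET_v\le\nu(\mu(J)\beta)^k .$$
Jensen's inequality completes the proof. ∎

### C.2 Proof of Theorem 1(a)

Fix $i_0\in I$. Create one node for each target. For each level $j$, kind $c$ and vector $\bar w\in\mathbb F^I$, create a node $(j,c,\bar w)$ storing router $(j,c,w_{i_0})$. This gives $3\ell N^r+N\le n^r$ nodes, and the graph is ordinary when $r=1$.

The entry is $(1,*,\bar0)$. Node $(j,*,\bar w)$ points to $(j,0,\bar w)$ and $(j,1,\bar w)$. For $c\in\{0,1\}$, put $w'_i=\sigma^i_{j,c}(w_i)$. If $j<\ell$, node $(j,c,\bar w)$ points to $(j+1,*,\bar w')$. If $j=\ell$, it points to the targets $w'_i$ for $i\in I$.

On a query from $\mathcal D_i$ with $i\in I$, each expansion along the way reveals exactly one improving node. That node is closer than everything examined before. Both rules therefore follow the bits of $b$ and examine $F_i(b)$. They examine three nodes per level and at most $r$ targets. ∎

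### C.3 Proof of Theorem 1(b)

*One search for all workloads.* The searches under the ranking $(b,\tau)$ and the blank ranking of $b$ agree up to and including the first examination of $\tau$. Let $T(b)\subseteq\mathbb F$ be the set of targets examined within budget under the blank ranking. Then
$$\mathrm{Rec}_i=\Pr_b[F_i(b)\in T(b)], \tag{2}$$
and $T(b)$ does not depend on $i$.

*Three players.* Let $U_1$ be the set of all nodes. Let $U_2$ and $U_3$ be the nodes storing routers above levels $\lambda$ and $4\lambda$, respectively. These are upper sets of every blank ranking. The rankings inside $U_1\setminus U_2$, $U_2\setminus U_3$ and $U_3$ depend only on $x$, $y$ and $z$, respectively.

Apply Lemma 3 twice, and keep only the targets stored in each resulting set. We obtain nodes $u=u(x)$ and $v=v(u,y)$ with
$$T(b)\subseteq Z_1(x)\cup Z_2(u,y)\cup Z_3(v,z),$$
where each set contains at most $S$ targets. The set $Z_3(v,z)$ comes from $\mathcal E(v,U_3)$, so it is defined for every node $v$.

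Given $(x,y)$, the value $F_i$ is uniform. Therefore
$$\Pr[F_i\in Z_1\cup Z_2]\le 2S/N. \tag{3}$$

Fix $\theta>0$. For a node $u_0$ in the range of $u$, call $a\in\mathbb F$ *heavy for $(u_0,i)$* if
$$\Pr[P_x(i)=a\mid u(x)=u_0]>\theta,$$
and *light* otherwise. Each pair $(u_0,i)$ has at most $1/\theta$ heavy values.

*Few workloads have heavy values.* Let $A_{u_0}$ be the set of $i\in I$ for which $P_x(i)$ is heavy for $(u_0,i)$. Here $x$ is uniform and is not conditioned on $u(x)$. The values $P_x(i)$ are uniform and $(h+1)$-wise independent. Lemma C.1 applies with unit weights, $k=h+1$ and $\beta=1/(\theta N)$, and gives
$$\mathbb E|A_{u(x)}|\le\mathbb E\max_{u_0}|A_{u_0}|\le h+\frac{r\,\nu^{1/(h+1)}}{\theta N}. \tag{4}$$

*Light values are lost.* Fix $i$, and condition on $u(x)=u_0$ and on $z$. The block $y$ remains uniform and independent of $x$. Give each light value $a$ the weight
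$$\mu(a)=\Pr[P_x(i)=a\mid u(x)=u_0]\le\theta .$$
For each node $v$, define
$$A'_v=\{a\text{ light}:\ \pi_y(a)+P_z(i)\in Z_3(v,z)\}.$$
By Lemma 2, $A'_v$ contains any given $t$ distinct values with probability at most $2(S/N)^t$ over $y$.

The node $v(u_0,y)$ has no further dependence on $x$. So the conditional probability that $P_x(i)$ is light and $F_i\in Z_3$ equals $\mathbb E_y\,\mu(A'_{v(u_0,y)})$. By Lemma C.1 with $k=t$, this is at most
$$\mathbb E_y\max_v\mu(A'_v)\le t\theta+(2\nu)^{1/t}S/N. \tag{5}$$

*Completion.* If $F_i\in T(b)$, then one of three events occurs: $F_i\in Z_1\cup Z_2$, or $P_x(i)$ is heavy, or $P_x(i)$ is light and $F_i\in Z_3$. Summing over $i$ and using (2)–(5),
$$\sum_{i\in I}\mathrm{Rec}_i\le h+r\left(\frac{\bigl(2+(2\nu)^{1/t}\bigr)S}{N}+t\theta+\frac{\nu^{1/(h+1)}}{\theta N}\right).$$
Use $2+(2\nu)^{1/t}\le4\nu^{1/t}$ and choose $\theta=\sqrt{\nu^{1/(h+1)}/(tN)}$. ∎

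### C.4 Proof of Corollary 1

For fixed $t$ we have $N=\Theta(n/\log n)$. In both items $\nu^{1/t}\le n^{r/t}\le n^{\epsilon/2}$, so the first term of $\eta$ is $O(n^{-\epsilon/2}\log n)$. Take $h=1$ in item 1 and $h=r-1$ in item 2. In both cases $\nu^{1/(h+1)}/N=O(n^{-\epsilon/r}\log n)$, so $\eta=o(1)$.

For $t=m$ we have $N=\Theta(n/\log^2n)$ and $n^{1/t}=2+o(1)$. With $\nu=n$ and $h=1$, this gives $\eta=O(S/N)+o(1)$. Recall $1/2+\delta$ on the mixture forces $\eta\ge\delta$. ∎

### C.5 Proof of Theorem 2

Every decision depends only on the examined nodes and their ranking, so (2) still holds. Fix one layer and apply Lemma 3 to $U_2\subseteq U_1$. Whatever its entry $s$ and stopping time, the targets examined in this layer lie in
$$Z(s,x)\cup Z'(u,y,z)$$
for some node $u$. Each of these sets has size at most $S$.

Given $(x,y)$, the at most $\nu$ sets $Z(s,x)$ are fixed. The values $F_i$ are then uniform and $t$-wise independent because of $P_z$.

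Given $(y,z)$, the at most $\nu$ sets $Z'(u,y,z)$ are fixed. The values $F_i$ are again uniform and $t$-wise independent, because the $P_x(i)$ are and $\pi_y$ is a permutation.

Apply Lemma C.1 to each of the two families, with $J=I$, unit weights, $k=t$ and $\beta=S/N$. In expectation, even the best set in the family contains $F_i$ for at most $t+r\nu^{1/t}S/N$ indices $i$. Sum over both families and all $L$ layers. ∎

## D Drift and Training

### D.1 Proof of Corollary 2

Use $\Upsilon+1$ phases of $rB$ queries each. Every phase draws its workload $i$ independently and uniformly from $I$. By Corollary 1, for large $n$, a graph chosen independently of $i$ and the current query succeeds with probability at most $4/(3r)\le2/3$.

Fix a phase and condition on the earlier history. The graph for its first batch is independent of $i$, so that batch has at least $B/3$ expected misses.

Next put $g=\lfloor\min\{r,1/p\}/5\rfloor$. Consider a simulated run of the phase with the same strings $b$, in which the learner sees blank rankings and receives no exact labels. The graphs of this run are independent of $i$. The real run agrees with it until the first success or exact label.

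By (2) and a union bound, a success or exact label occurs among the first $g$ queries with probability at most
$$g\left(\frac4{3r}+p\right)\le\frac7{15}<\frac12 .$$
The phase therefore has at least $\max\{B/3,\,g/2\}=\Omega(B+\min\{r,1/p\})$ expected misses. Sum over the phases. ∎

### D.2 Proof of Corollary 3

The corpus has $r$ copies of each router and one copy of each target. The workload is the uniform mixture of the $\mathcal D_i$, $i\in I$. On the $i$th copy of the routers, place the degree-two graph of Theorem 1(a) for workload $i$. Choose one of the $r$ entries as the entry, and give it the out-edges of all $r$ entries.

The entry has exactly $r$ improving edges, one into each copy. Every later frontier node has at most one improving edge. The training beam therefore accepts every improving destination, whatever the scores. It follows all $r$ routes and reaches the true target after at most $2r\ell$ acceptances, having examined at most $3r\ell+1$ nodes.

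An ordinary graph on this corpus is a graph over $X$ with at most $rn$ nodes, and $rn\le n^{2-\epsilon}$ for large $n$. By Corollary 1, best-first search on it with budget $n^{1-\epsilon}$ has recall at most $1/r+o(1)$ on the mixture. ∎
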